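\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xc}{\hat{x}_{\mathrm{c}}}
\newcommand{\de}{\delta^{\mathrm{est}}}
\newcommand{\dc}{\delta^{\mathrm{ctrl}}}
\newcommand{\db}{\bar{d}}

\title{Distributed Event-based State Estimation with\\ Randomized Rounding in Place of Synchronous Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that emulate a centralized Luenberger observer by event-based communication over a bus must keep their local estimates consistent. For general unstable plants, the existing guarantee achieves this by averaging all estimates every $K$ steps. We replace averaging by rounding to a randomly shifted grid, assuming lossless reset messages and shared random numbers that the disturbances cannot anticipate. If the disturbances on the estimators have a known bound, equally initialized estimates remain identical. A message of $\lceil\log_2 n\rceil$ bits, with $n$ the state dimension, is then sent at most once in $K$ steps on average, and the bound on the emulation error grows only linearly in $K$. If the disturbance bound is unknown, the error is almost surely bounded and asymptotically of the same order, and only finitely many estimates are ever transmitted. We also prove lower bounds for reset protocols that act on the local estimates alone, for stabilizable plants with an eigenvalue outside the unit circle, positive measurement thresholds, and arbitrary inputs and noise. In this setting, linear growth is optimal, whereas every deterministic or time-triggered protocol, averaging included, has a worst-case error exponential in $K$. All rates count reset messages only.
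\end{abstract}

\noindent\emph{Keywords:} Event-based estimation, distributed estimation, randomized rounding, communication lower bounds.

\section{Introduction}
\label{sec:intro}

When many controllers share one network, a sensor should stay silent whenever the other nodes can predict its reading. Model-based event triggers implement this principle. Every agent runs a copy of the same estimator and transmits when its own copy predicts badly. Silence is informative, however, only as long as the copies agree. If the plant is unstable, a small numerical difference between two copies can grow without any trigger reacting to it.

\citet{Tr15} showed that such a network can emulate any stable centralized linear observer. The main theorem of that report (Section~4.4 therein) states that every local estimate stays within a bounded distance of the centralized one, for arbitrary process and sensor noise and bounded disturbances on the estimators. The theorem relies on \emph{synchronous averaging}: every $K$ steps, all $N$ agents broadcast their $n$-dimensional estimates and adopt the mean. The dependence of the error on $K$ is not quantified.

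In this paper, we keep the estimator, the gains, and the triggers of that scheme and replace the averaging. After each update, the agents round their estimates to a common, randomly shifted grid. One agent announces a different shift on the rare occasions when its estimate is close to a cell boundary. Differences between the copies are thus erased before the dynamics can amplify them. The rounding error is the same on all agents, so it is handled by the stable centralized dynamics.

As with averaging, reset messages are assumed lossless and the reset operation exact. The one additional resource is a shared random sequence that the disturbances cannot anticipate. Writing $\db$ for the bound on the estimator disturbances, we obtain the following results for every stabilizing observer gain.
\begin{itemize}
\item If $\db$ is known and the agents start from the same estimate, all estimates remain identical. A reset message of $\lceil\log_2 n\rceil$ bits is sent with probability at most $1/K$ per step, and the disturbances add a term proportional to $nK\db$ to the error bound (Theorem~\ref{thm:known}).
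\item If $\db$ is unknown and the initial estimates are arbitrary, we add one-bit checks, which may be arbitrarily sparse. The error is then almost surely bounded, with an asymptotic bound linear in $K$. The total number of transmitted estimates, over infinite time, is at most logarithmic in $\db$ (Theorem~\ref{thm:main}, the main result).
\item Suppose that the plant is stabilizable with spectral radius $\lambda>1$, the measurement thresholds are positive, and inputs and noise are arbitrary. Among protocols that act on the local estimates alone and communicate at rate $1/K$, none achieves a worst-case error of smaller order than $K\db$ as $K\to\infty$. Deterministic and time-triggered ones, such as averaging, incur an error of order at least $\lambda^K\db$ (Theorem~\ref{thm:lower}).
\end{itemize}
We also treat sub-Gaussian disturbances (Theorem~\ref{thm:gauss}) and feedback control without communication of inputs (Theorem~\ref{thm:control}). The rates refer to reset messages; the effect of rounding on the measurement traffic is described in Remark~\ref{rem:traffic}. As in the theorem of \citet{Tr15}, persistent packet loss is covered only when it amounts to a bounded disturbance.

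\subsection{Related work}

The closest results are those of \citet{Tr15} and its journal version \citep{Tr17}. Theorem~2 of the latter avoids resets under a common Lyapunov condition, which requires an open-loop stable plant. For general plants, its Theorem~3 again uses averaging. \citet{MuTr18} remove input communication and, when certain linear matrix inequalities are feasible, also the resets. Their conditions restrict the observer gain and cannot hold for an unstable plant without feedback. Event-triggered observers on graphs \citep{YaMoIs22,LiLiLi26} use other estimator structures. In quantized control, \citet{KaNe09} and \citet{GuNa09} study coders and decoders that are initialized differently. We are not aware of earlier work that determines the trade-off between reset rate and emulation error under persistent disturbances on the estimator copies.

The ingredients of our mechanism come from other fields. Random shifts before rounding were used by \citet{SaZh99} to make the result insensitive to small errors. The fact that one of $n+1$ diagonal shifts keeps a point away from all cell boundaries is used by \citet{Ch98} and \citet{HoKl18}; see \citet{Va22} for the underlying geometry. Lemma~\ref{lem:round} is a version of these known observations. \citet{SrArBo24} reproduce neural network training exactly on different hardware by rounding intermediate results and recording the decisions made near rounding boundaries. Theirs is the closest mechanism to ours that we know of. Our one-bit check is the standard public-coin equality test, and our lower bound starts from the rectangle argument of communication complexity \citep{KuNi97}. Enlarging the grid after a failure resembles the zooming-out of \citet{BrLi00}. What we add is the emulation guarantees built from these ingredients, including the case of an unknown disturbance bound, and the lower bounds for protocols with unlimited memory and interaction.

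\subsection{Notation}

We write $\N_N=\{1,\dots,N\}$ and $\one$ for a vector of ones. The symbol $\|\cdot\|$ stands for the maximum norm and its induced matrix norm, $\|\cdot\|_1$ for the sum norm, and $\xi^*$ for the conjugate transpose. The floor function acts componentwise. Probability and expectation are $\Prob$ and $\Ex$. A square matrix is stable if its spectral radius is below one.

\section{Preliminaries and Problem Formulation}
\label{sec:problem}

This section recalls the setting of \citet{Tr15} and defines the class of mechanisms that may take the place of averaging.

\subsection{Networked control system}

A plant with state $x(k)\in\R^n$ is observed by $N\ge2$ agents:
\begin{align}
x(k)&=Ax(k-1)+Bu(k-1)+v(k-1), \label{eq:plant}\\
y_i(k)&=C_ix(k)+w_i(k),\qquad i\in\N_N. \label{eq:output}
\end{align}
Agent $i$ measures $y_i$ and applies the block $u_i$ of $u$; either may be empty. Stacking the $y_i$ and $C_i$ gives $y$ and $C$. The pair $(A,B)$ is stabilizable and $(A,C)$ is detectable, while nothing is required of the individual pairs $(A,C_i)$. The signals $u$, $v$, $w$ need not be bounded. The agents have synchronized clocks and share a bus that delivers each message to all agents within the current step.

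\subsection{Centralized design}

The reference to be emulated is the observer
\begin{align}
\xc(k|k-1)&=A\xc(k-1)+Bu(k-1), \label{eq:c1}\\
\xc(k)&=\xc(k|k-1)+\sum_{\ell\in\N_N}L_\ell\big(y_\ell(k)-C_\ell\xc(k|k-1)\big) \label{eq:c2}
\end{align}
with a prescribed gain $L=[L_1,\dots,L_N]$.

\begin{assum}\label{ass:stable}
The matrix $\Phi:=(I-LC)A$ is stable.
\end{assum}

Consequently, $\Gamma:=\sum_{k\ge0}\|\Phi^k\|$ is finite.

\subsection{Event-based estimator}

Fix thresholds $\de=(\de_1,\dots,\de_N)$ and $\dc=(\dc_1,\dots,\dc_N)$ with nonnegative entries. Agent $i$ broadcasts $u_i(k)$ when $\|u_i(k)-\hat u_i(k-1)\|\ge\dc_i$. In that case $\hat u_i(k)=u_i(k)$, and otherwise $\hat u_i(k)=\hat u_i(k-1)$, starting from $\hat u(-1)=0$. Hence $\|u(k)-\hat u(k)\|\le\|\dc\|$. The local estimator is
\begin{align}
\hat x_i(k|k-1)&=A\hat x_i(k-1)+B\hat u(k-1), \label{eq:pred}\\
I(k)&=\big\{\ell\in\N_N:\ \|y_\ell(k)-C_\ell\hat x_\ell(k|k-1)\|\ge\de_\ell\big\}, \label{eq:trigger}\\
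f_i(k)&=\hat x_i(k|k-1)+\sum_{\ell\in I(k)}L_\ell\big(y_\ell(k)-C_\ell\hat x_i(k|k-1)\big), \label{eq:update}\\
z_i(k)&=f_i(k)+d_i(k), \label{eq:z}
\end{align}
where the agents in $I(k)$ broadcast their measurements. The vector $f_i(k)$ is the intended result of the update, and $z_i(k)$ is what the agent actually obtains. The disturbance $d_i$ models, for instance, inexact arithmetic or inexact reception.

\begin{assum}\label{ass:bounded}
There is a constant $\db>0$ with $\|d_i(k)\|\le\db$ for all $i$ and $k$.
\end{assum}

We let $z_i(0)$ be the initial estimate of agent $i$. A reset then turns $z_i(k)$ into the estimate $\hat x_i(k)$. The \emph{emulation error} is $e_i(k):=\xc(k)-\hat x_i(k)$.

\subsection{Problem statement}

Let $\omega(1),\omega(2),\dots$ be independent random variables that are available to all agents.

\begin{defn}\label{def:protocol}
In a \emph{reset protocol}, the agents may exchange finitely many rounds of lossless reset messages, of arbitrary content, at each step $k$. Whether and what agent $i$ sends, and its resulting estimate $\hat x_i(k)$, are measurable functions of $z_i(0),\dots,z_i(k)$, of $\omega(1),\dots,\omega(k)$, and of the reset messages so far. A step is \emph{active} if some reset message is sent in it. The \emph{reset rate} is
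\[
\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\Prob(\text{step $k$ is active}).
\]
The protocol is \emph{deterministic} if it does not use $\omega$, and \emph{time-triggered} if the set of active steps is determined by $\omega$ alone.
\end{defn}

Synchronous averaging sets $\hat x_i(k)=\frac1N\sum_jz_j(k)$ at the positive multiples of $K$ and $\hat x_i(k)=z_i(k)$ otherwise. It is deterministic and time-triggered, with rate $1/K$.

Like averaging, a reset protocol sees the result $z_i(k)$ of the update but not the terms in \eqref{eq:update}. This restriction is what makes $d_i$ a disturbance: an agent that could evaluate $f_i(k)$ exactly would simply discard $z_i(k)$.

The exogenous signals may react to everything that has happened, but not to random numbers that are yet to be used.

\begin{assum}\label{ass:random}
For each $k$, the variable $\omega(k)$ is independent of the $\sigma$-field $\mathcal F_k$ generated by the initial conditions, by $\omega(1),\dots,\omega(k-1)$, and by $u(j-1)$, $v(j-1)$, $w(j)$, $d_i(j)$ for $j\le k$, $i\in\N_N$.
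\end{assum}

The problem is to find a reset protocol of rate at most $1/K$ whose emulation error is as small as possible, without changing \eqref{eq:pred}--\eqref{eq:z}.

\section{Key Ideas: Randomized Rounding with a Known Disturbance Bound}
\label{sec:known}

We first develop the mechanism under two simplifications: $\db$ is known, and all agents start from the same estimate. Both are removed in Section~\ref{sec:general}.

\subsection{Shifted grids}

Fix an integer $K\ge2$ and a resolution $\sigma>0$, and put $M:=nK\ge n+1$. For each shift $\theta\in\{0,\dots,M-1\}$, define
\[
m_\theta(z):=\Big\lfloor\frac{z/\sigma-\theta\one}{M}\Big\rfloor\in\Z^n,\qquad
Q_\theta(z):=\sigma\Big(Mm_\theta(z)+\big(\theta+\tfrac M2\big)\one\Big).
\]
Thus $Q_\theta(z)$ is the center of the cube containing $z$ in a grid of side length $M\sigma$. The shifts that place a cell boundary near $z=(z^1,\dots,z^n)$ form the set
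\[
U(z):=\big\{\lfloor z^j/\sigma+\tfrac12\rfloor\bmod M:\ j\in\N_n\big\},
\]
which has at most $n$ elements.

\begin{lem}\label{lem:round}
For all $z$ and $\theta$, $\|Q_\theta(z)-z\|\le M\sigma/2$. If $\theta\notin U(z)$ and $\|\tilde z-z\|\le\sigma/2$, then $Q_\theta(\tilde z)=Q_\theta(z)$.
\end{lem}

\begin{proof}
The first claim holds because $Q_\theta(z)$ is the center of the cube. For the second, let $t=\lfloor z^j/\sigma+\frac12\rfloor$. Both $z^j/\sigma$ and $\tilde z^j/\sigma$ lie in $[t-1,t+1)$. The function $a\mapsto\lfloor(a-\theta)/M\rfloor$ is right-continuous and jumps only at integers congruent to $\theta$ modulo $M$. Since $t$ is not such an integer, the function is constant on $[t-1,t+1)$.
\end{proof}

\subsection{Reset trigger}

Let $\omega(k)=\theta(k)$ be uniform on $\{0,\dots,M-1\}$. At step $k\ge1$, agent~1 determines the smallest integer $\mu(k)\ge0$ such that
\begin{equation}\label{eq:shift}
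\vartheta(k):=\big(\theta(k)+\mu(k)\big)\bmod M\ \notin\ U(z_1(k)).
\end{equation}
Because $|U(z_1(k))|\le n<M$, we have $\mu(k)\le n$. Agent~1 broadcasts $\mu(k)$ if it is nonzero, which takes $\lceil\log_2n\rceil$ bits of payload. Silence means $\mu(k)=0$. Every agent therefore knows $\vartheta(k)$ and sets
\begin{equation}\label{eq:reset}
\hat x_i(k)=Q_{\vartheta(k)}\big(z_i(k)\big).
\end{equation}
Under Assumption~\ref{ass:random}, $\theta(k)$ is independent of $\mathcal F_k$, while $z_1(k)$ is $\mathcal F_k$-measurable. Hence
\begin{equation}\label{eq:rate}
\Prob\big(\mu(k)\ne0\mid\mathcal F_k\big)=\frac{|U(z_1(k))|}{M}\le\frac1K .
\end{equation}
This remains true if $\sigma$ is chosen on the basis of earlier steps.

\subsection{Stability analysis}

Let $\eta(k):=\hat x_1(k)-f_1(k)$ be the combined effect of disturbance and reset on agent~1. We say that the agents \emph{agree} at step $k$ if $\hat x_1(k)=\dots=\hat x_N(k)$.

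\begin{lem}\label{lem:agree}
Suppose that the agents agree at step $k-1$ and that $\|d_i(k)\|\le\sigma/4$ for all $i$. Then, under \eqref{eq:shift} and \eqref{eq:reset}, they agree at step $k$, and $\|\eta(k)\|\le M\sigma/2$.
\end{lem}

\begin{proof}
By \eqref{eq:pred} and \eqref{eq:update}, all $f_i(k)$ equal $f_1(k)$. Thus $f_1(k)$ and all $z_i(k)$ lie within $\sigma/2$ of $z_1(k)$. By \eqref{eq:shift} and Lemma~\ref{lem:round}, $\hat x_i(k)=Q_{\vartheta(k)}(f_1(k))$ for every $i$, and this point is within $M\sigma/2$ of $f_1(k)$.
\end{proof}

Next we derive the error dynamics, following \citet{Tr15}. Equation \eqref{eq:update} can be written as
\[
f_1(k)=(I-LC)\hat x_1(k|k-1)+Ly(k)-\sum_{\ell\notin I(k)}L_\ell\big(y_\ell(k)-C_\ell\hat x_1(k|k-1)\big).
\]
Subtract this from $\xc(k)=(I-LC)\xc(k|k-1)+Ly(k)$ and use \eqref{eq:c1} and \eqref{eq:pred}. For any reset protocol, the result is
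\begin{equation}\label{eq:error}
e_1(k)=\Phi e_1(k-1)+\zeta(k)-\eta(k)+\sum_{\ell\notin I(k)}L_\ell C_\ell A\big(\hat x_\ell(k-1)-\hat x_1(k-1)\big),
\end{equation}
where
\[
\zeta(k):=(I-LC)B\big(u(k-1)-\hat u(k-1)\big)+\sum_{\ell\notin I(k)}L_\ell\big(y_\ell(k)-C_\ell\hat x_\ell(k|k-1)\big).
\]
The two event triggers ensure that
\begin{equation}\label{eq:zeta}
\|\zeta(k)\|\le\bar\delta:=\|L\|\,\|\de\|+\|(I-LC)B\|\,\|\dc\|.
\end{equation}
The last sum in \eqref{eq:error} vanishes whenever the agents agree at step $k-1$. This gives the first result.

\begin{thm}\label{thm:known}
Let Assumptions~\ref{ass:stable} and~\ref{ass:bounded} hold, let the agents agree at step $0$, and use \eqref{eq:shift}, \eqref{eq:reset} with $\sigma=4\db$. For every realization of the shifts, the agents agree at all steps, and
\begin{equation}\label{eq:bound}
\|e_i(k)\|\le\|\Phi^k\|\,\|e_i(0)\|+\Gamma\big(\bar\delta+2nK\db\big)\qquad\text{for all $i$ and $k$.}
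\end{equation}
Under Assumption~\ref{ass:random}, each step is active with probability at most $1/K$.
\end{thm}

\begin{proof}
By induction, Lemma~\ref{lem:agree} gives agreement and $\|\eta(k)\|\le2nK\db$ at every step $k\ge1$. Then \eqref{eq:error} reduces to $e_1(k)=\Phi e_1(k-1)+\zeta(k)-\eta(k)$, and \eqref{eq:zeta} yields \eqref{eq:bound}. The last claim is \eqref{eq:rate}.
\end{proof}

Randomness affects only the amount of communication. The bound \eqref{eq:bound} holds surely and does not involve $u$, $v$, or $w$.

\begin{rem}\label{rem:traffic}
Rounding can change the number of measurement events. Under agreement,
\[
x(k+1)-\hat x_i(k+1|k)=A\big(x(k)-f_1(k)\big)+B\big(u(k)-\hat u(k)\big)+v(k)-A\eta(k).
\]
The measurement events are thus exactly those of an undisturbed, reset-free estimator applied to a plant with process noise $v-A\eta$, where $\|A\eta(k)\|\le2nK\|A\|\db$. This suggests choosing $K$ so that the added term is small compared with $v$. We make no optimality claim for the sum of measurement and reset traffic.
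\end{rem}

\section{Distributed Event-based State Estimation without Averaging}
\label{sec:general}

Synchronous averaging needs neither the value of $\db$ nor equal initial estimates. We now bring rounding to the same generality.

\subsection{Checking mechanism}

At step $0$, agent~1 broadcasts its initial estimate and all agents adopt it. They start with an arbitrary resolution $\sigma=\sigma_0>0$. If $\sigma_0$ is too small, agreement may be lost, and this must eventually be detected. Comparing current estimates at sparse times would not suffice, since two estimates can move far apart and merge again in between. We therefore compare histories.

Fix any integers $0=t_0<t_1<t_2<\cdots$, and call the steps $t_{j-1}<k\le t_j$ the $j$th \emph{epoch}. At $k=t_j$, let $\omega(k)$ consist of $\theta(k)$ and, independently, a family of independent fair bits $\psi_j(t,m)$, indexed by the steps $t$ of the epoch and by $m\in\Z^n$. With $m_i(t):=m_{\vartheta(t)}(z_i(t))$, agent $i$ forms the parity
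\[
h_{i,j}:=\sum_{t=t_{j-1}+1}^{t_j}\psi_j\big(t,m_i(t)\big)\bmod 2 .
\]
After the rounding at step $t_j$, the agents perform the following \emph{check}:
\begin{equation}\label{eq:check}
\parbox{0.86\linewidth}{Agent~1 broadcasts $h_{1,j}$. Each agent with $h_{i,j}\ne h_{1,j}$ sends an alarm bit. If there is an alarm, agent~1 broadcasts its estimate, all agents adopt it, and all agents double $\sigma$.}
\end{equation}
The parity can be accumulated during the epoch, without storing the history, if the bits $\psi_j$ are available in advance and have no influence on the exogenous signals.

\subsection{Stability result}

Call an epoch \emph{faulty} if $m_i(t)\ne m_1(t)$ for some agent $i$ and some step $t$ in it. All agents always use the same $\sigma$ and $\vartheta(t)$. In an epoch that is not faulty, they therefore agree at every step, and no alarm is raised.

\begin{thm}\label{thm:main}
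Let Assumptions~\ref{ass:stable}--\ref{ass:random} hold. Consider the estimator \eqref{eq:pred}--\eqref{eq:z} with the initial broadcast, the rounding \eqref{eq:shift}, \eqref{eq:reset}, and the checks \eqref{eq:check}. Let $R$ be the smallest nonnegative integer with $2^R\sigma_0\ge4\db$. For all initial conditions, all $K\ge2$ and $\sigma_0>0$, and all check times, the following hold.
\begin{enumerate}
\item[(i)] At most $R+1$ state estimates are transmitted in total.
\item[(ii)] The expected number of faulty epochs is at most $2R$.
\item[(iii)] Almost surely, the agents agree from some step on, every $e_i$ is bounded, and
\begin{equation}\label{eq:mainbound}
\limsup_{k\to\infty}\|e_i(k)\|\le\Gamma\big(\bar\delta+nK\max\{\sigma_0/2,\,4\db\}\big).
\end{equation}
\item[(iv)] If $t_j/j\to\infty$, the reset rate is at most $1/K$.
\end{enumerate}
\end{thm}

\begin{proof}
The agents agree after the initial broadcast and after each check with an alarm. If $\sigma\ge4\db$ at such a moment, Lemma~\ref{lem:agree} shows that rounding produces agreement at all later steps, so no further alarm occurs. Hence at most $R$ checks raise an alarm, which proves (i). It also follows that $\sigma\le2^R\sigma_0\le\max\{\sigma_0,8\db\}$ at all times.

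For (ii), condition on $\mathcal F_{t_j}$ and $\theta(t_j)$. This fixes all $m_i(t)$ of epoch $j$, while the bits $\psi_j$ remain independent and fair by Assumption~\ref{ass:random}. If the epoch is faulty, choose $i$ and $t$ with $m_i(t)\ne m_1(t)$. The bit $\psi_j(t,m_i(t))$ occurs exactly once in $h_{i,j}+h_{1,j}$, so $h_{i,j}\ne h_{1,j}$ with conditional probability $1/2$. Therefore
\[
\sum_{j\ge1}\Prob(\text{epoch $j$ is faulty})\le2\sum_{j\ge1}\Prob(\text{check $j$ raises an alarm})\le2R .
\]

For (iii), statement (ii) shows that almost surely only finitely many epochs are faulty. On this event, there is a finite $k_0$ such that the agents agree and $\sigma$ is constant for all $k\ge k_0$. Let $k>k_0$. If $\sigma\ge4\db$, Lemma~\ref{lem:agree} gives $\|\eta(k)\|\le nK\sigma/2$. Otherwise, Lemma~\ref{lem:round} gives $\|\eta(k)\|\le nK\sigma/2+\db\le4nK\db$. In both cases,
\[
\|\eta(k)\|\le\bar\eta:=nK\max\{\sigma_0/2,\,4\db\}.
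\]
By \eqref{eq:error} and \eqref{eq:zeta},
\[
\|e_i(k)\|\le\|\Phi^{k-k_0}\|\,\|e_1(k_0)\|+\Gamma(\bar\delta+\bar\eta)\qquad\text{for }k\ge k_0 .
\]
Only finitely many steps precede $k_0$, so $e_i$ is bounded, and \eqref{eq:mainbound} follows.

For (iv), a step $k\ge1$ is active only if $\mu(k)\ne0$ or $k$ is a check time. The first event has probability at most $1/K$ by \eqref{eq:rate}, and the check times have density zero.
\end{proof}

The check times do not enter \eqref{eq:mainbound}; one may take $t_j=2^j$, for example. They do govern the transient, because the error can become large during a long faulty epoch. If $\sigma_0\ge4\db$, no epoch is faulty.

\subsection{Unbounded disturbances}

A hard bound on $d_i$ is not needed for an error that is polynomial in $K$. With light-tailed disturbances, agreement is occasionally lost, and it can be restored by a periodic broadcast from one agent. For $J\subseteq\N_N$, put $\tilde A_J:=(I-\sum_{\ell\in J}L_\ell C_\ell)A$, and let $\Lambda:=\max\{2,\max_J\|\tilde A_J\|\}$.

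\begin{thm}\label{thm:gauss}
Let Assumptions~\ref{ass:stable} and~\ref{ass:random} hold, with deterministic initial conditions. In place of Assumption~\ref{ass:bounded}, suppose that there are $\alpha,s>0$ with $\Prob(\|d_i(k)\|>t)\le\alpha\exp(-t^2/s^2)$ for all $i$, $k$, and $t\ge0$. Use \eqref{eq:shift}, \eqref{eq:reset} with $\sigma=8s\sqrt{K\ln\Lambda}$, and let all agents adopt a broadcast of $\hat x_1(k)$ at $k=0,K,2K,\dots$. Then the reset rate is at most $2/K$, and
\[
\big(\Ex\|e_i(k)\|^2\big)^{1/2}\le\|\Phi^k\|\,\|e_1(0)\|+\Gamma\bar\delta+cK^{3/2}s\qquad\text{for all $i$ and $k$,}
\]
where $c$ depends only on $A$, $C$, $L$, $N$, and $\alpha$.
\end{thm}

\begin{proof}
The rate follows from \eqref{eq:rate}. Let $\Delta(k):=\max_i\|\hat x_i(k)-\hat x_1(k)\|$. Consider the $K$ steps after a broadcast, and let $D$ be the largest of the $NK$ values $\|d_i(k)\|$ in these steps. If $D\le\sigma/4$, then $\Delta$ vanishes throughout by Lemma~\ref{lem:agree}. In general,
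\[
z_i(k)-z_1(k)=\tilde A_{I(k)}\big(\hat x_i(k-1)-\hat x_1(k-1)\big)+d_i(k)-d_1(k),
\]
so $\Delta(k)\le\Lambda\Delta(k-1)+2D+M\sigma$. If $D>\sigma/4$, it follows that $\Delta(k)\le\Lambda^K(2D+M\sigma)\le5M\Lambda^KD$.

Integrating the tail bound gives $\Ex\big[\|d_i(k)\|^2;\|d_i(k)\|>t\big]\le\alpha(t^2+s^2)\exp(-t^2/s^2)$. Take $t=\sigma/4$, for which $t^2=4s^2K\ln\Lambda$, and sum over the $NK$ disturbances. This yields
\[
\Ex\,\Delta(k)^2\le25\,\alpha Nn^2K^3(4K\ln\Lambda+1)\Lambda^{-2K}s^2\le c_1^2s^2,
\]
with $c_1$ independent of $k$, $K$, and $s$. Moreover, $\|\eta(k)\|\le M\sigma/2+\|d_1(k)\|$, where $M\sigma/2=4n\sqrt{\ln\Lambda}\,K^{3/2}s$ and $\Ex\|d_1(k)\|^2\le\alpha s^2$. The last sum in \eqref{eq:error} has norm at most $\Delta(k-1)\sum_\ell\|L_\ell C_\ell A\|$. The claim follows by applying Minkowski's inequality to the solution of \eqref{eq:error} and using $\|e_i(k)\|\le\|e_1(k)\|+\Delta(k)$.
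\end{proof}

\section{Limits of Reset Protocols}
\label{sec:lower}

We now show that the dependence on $K$ in \eqref{eq:bound} cannot be improved, and that both randomization and event triggering are needed to attain it.

\subsection{Setting}

Fix $\db>0$ and positive measurement thresholds $\de_i$, and let all initial conditions be zero. The protocol may depend on all of these data. We say that it has \emph{accuracy $E$} if, for all signals $u,v,w,d_i$ satisfying Assumptions~\ref{ass:bounded} and~\ref{ass:random}, almost surely $\|e_i(k)\|\le E$ for all $i$ and $k$. Its \emph{worst-case rate} is the supremum of the reset rate over the same signals. Theorem~\ref{thm:known} provides accuracy $\Gamma(\bar\delta+2nK\db)$ at worst-case rate at most $1/K$.

\begin{assum}\label{ass:unstable}
There are $\lambda>1$, $\kappa>0$, and a real matrix $G=[g_1,\dots,g_r]$ with $\|G\|\le1$ and columns in the range of $B$, such that for each $j\in\N_r$ some $\xi_j\in\mathbb C^n$ and $\lambda_j\in\mathbb C$ satisfy
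\[
\xi_j^*A=\lambda_j\xi_j^*,\qquad|\lambda_j|\ge\lambda,\qquad\|\xi_j\|_1=1,\qquad|\xi_j^*g_j|\ge\kappa .
\]
\end{assum}

If the spectral radius of $A$ exceeds one, this holds with $r=1$ and $\lambda$ equal to the spectral radius. Indeed, stabilizability gives $\xi_1^*B\ne0$ for a corresponding left eigenvector, so a normalized column of $B$ can serve as $g_1$.

Consider a protocol with accuracy $E$. Since $E$ may always be enlarged, we take $E\ge\db$, and we put
\begin{equation}\label{eq:constants}
\gamma:=1+\|A\|+\sum_{\ell\in\N_N}\|L_\ell C_\ell A\|,\qquad
H:=\frac{6\gamma\lambda E}{(\lambda-1)\kappa\db},\qquad
\tau:=\Big\lceil\log_\lambda\frac{8E}{\kappa\db}\Big\rceil .
\end{equation}
Note that $\gamma\ge2$, $\kappa\le1$, $H\ge12$, and $\tau\ge1$.

\subsection{Test signals}

Let $W:=\lceil3H\rceil$. Choose $b_j$ with $Bb_j=g_j$, and set $\beta:=\|\dc\|+W\db\sum_j\|b_j\|$. For a sequence $o$ with $o(k)\in\N_W^r$, define \emph{run $o$} by $v=0$, $d_i=0$, and
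\begin{equation}\label{eq:test}
u(k-1)=(-1)^k\beta\one+\db\sum_{j=1}^ro_j(k)b_j,\qquad
w_\ell(k)=C_\ell\big(\hat x_\ell(k|k-1)-x(k)\big).
\end{equation}
Each component of $(-1)^ku(k-1)$ is at least $\|\dc\|$. Hence all inputs are transmitted, and $\hat u=u$. Each measurement equals its local prediction, so $I(k)=\emptyset$. Consequently,
\begin{equation}\label{eq:view}
z_i(k)=A\hat x_i(k-1)+(-1)^k\beta B\one+\db\,G\,o(k).
\end{equation}

If $o'$ is another such sequence with $\|o'(k)-o(k)\|\le1$ for all $k$, the \emph{mixed run} $(o,o')$ uses the same rules \eqref{eq:test}, but with $d_2(k)=\db\,G(o'(k)-o(k))$. In the mixed run, \eqref{eq:view} holds with $o'$ for agent~2 and with $o$ for all other agents.

All these runs satisfy Assumptions~\ref{ass:bounded} and~\ref{ass:random}, and they have only countably many finite initial segments. For almost every $\omega$, the bound $\|e_i(k)\|\le E$ therefore holds in all of them simultaneously. The next lemma shows that few runs can then be silent for long.

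\begin{lem}\label{lem:silent}
Fix such an $\omega$, a past $o(1),\dots,o(k_0)$, and an integer $T\ge1$, and let $k_1=k_0+T+\tau$. Let $S\subseteq\N_W^{r(T+\tau)}$ be the set of continuations $o(k_0+1),\dots,o(k_1)$ for which run $o$ has no active step in the window $k_0<k\le k_1$. Then
\begin{equation}\label{eq:fraction}
\frac{|S|}{W^{r(T+\tau)}}\le\Big(1-\frac1{2H}\Big)^{rT}.
\end{equation}
\end{lem}

\begin{proof}
Write $X(o,k)$ for $\hat x_1(k)$ in run $o$.

\emph{Step 1: resets are bounded.} In run $o$, equations \eqref{eq:c1}, \eqref{eq:c2}, and \eqref{eq:test} give
\[
\xc(k)=A\xc(k-1)+Bu(k-1)-\sum_{\ell}L_\ell C_\ell Ae_\ell(k-1).
\]
Substituting $\xc=X+e_1$, we obtain
\begin{equation}\label{eq:X}
X(o,k)=AX(o,k-1)+(-1)^k\beta B\one+\db\,G\,o(k)+\chi(o,k),
\end{equation}
where $\chi(o,k)=-e_1(k)+Ae_1(k-1)-\sum_\ell L_\ell C_\ell Ae_\ell(k-1)$. Thus $\|\chi(o,k)\|\le\gamma E$.

\emph{Step 2: neighboring silent runs end close together.} Let $o,o'\in S$ with $\|o-o'\|\le1$. Up to step $k_0$, runs $o$, $o'$, and $(o,o')$ coincide. Within the window, we argue by induction over steps and message rounds. As long as no reset message has been sent in the window of the mixed run, \eqref{eq:view} shows that agent~2 has the same information as in run $o'$, and every other agent has the same information as in run $o$. None of them sends in those runs, so none sends in the mixed run.

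At step $k_1$ of the mixed run, agent~1 therefore holds $X(o,k_1)$, and agent~2 holds its estimate from run $o'$. Any two estimates within one run differ by at most $2E$. Applying this to the mixed run and to run $o'$ gives
\begin{equation}\label{eq:neighbor}
\|X(o,k_1)-X(o',k_1)\|\le4E .
\end{equation}

\emph{Step 3: thickened copies of $S$ contain no long segment.} The coordinates of $\Z^{r(T+\tau)}$ are indexed by pairs $(k,j)$ of a time and a direction. List the $rT$ coordinates with $k\le k_0+T$ in order of nonincreasing time, and let $\varepsilon_1,\dots,\varepsilon_{rT}$ be the corresponding unit vectors. Define
\[
S_0:=S,\qquad S_m:=S_{m-1}\cup(S_{m-1}+\varepsilon_m).
\]
We claim that, if $a,a+\varepsilon_m,\dots,a+\nu\varepsilon_m$ all belong to $S_{m-1}$, then $\nu+1\le H$.

Write $a+t\varepsilon_m=o^t+\pi^t$ for $t=0,\dots,\nu$, where $o^t\in S$ and $\pi^t$ is a sum of distinct vectors among $\varepsilon_1,\dots,\varepsilon_{m-1}$. Then $o^{t+1}-o^t=\varepsilon_m+\pi^t-\pi^{t+1}$ has norm at most one. Summing \eqref{eq:neighbor} along this chain gives
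\begin{equation}\label{eq:chain}
\|X(o^\nu,k_1)-X(o^0,k_1)\|\le4E\nu .
\end{equation}
Let $(k_*,j)$ be the coordinate of $\varepsilon_m$. We have $o^\nu-o^0=\nu\varepsilon_m+\pi^0-\pi^\nu$. The vector $\pi^0-\pi^\nu$ has norm at most one and, by the chosen order, vanishes at all times before $k_*$. The runs $o^0$ and $o^\nu$ thus coincide before $k_*$. By \eqref{eq:X}, the scalar $Y(k):=\xi_j^*\big(X(o^\nu,k)-X(o^0,k)\big)$ satisfies
\[
Y(k_*)=\nu\db\,\xi_j^*g_j+\varphi(k_*),\qquad Y(k)=\lambda_jY(k-1)+\varphi(k)\quad\text{for }k_*<k\le k_1,
\]
with $|\varphi(k)|\le\db+2\gamma E\le\frac52\gamma E$. Hence
\[
\lambda_j^{-(k_1-k_*)}Y(k_1)=\nu\db\,\xi_j^*g_j+\sum_{k=k_*}^{k_1}\lambda_j^{-(k-k_*)}\varphi(k).
\]
Using $k_1-k_*\ge\tau$ and \eqref{eq:chain}, we conclude that
\[
\kappa\db\,\nu\le4E\lambda^{-\tau}\nu+\frac{5\gamma\lambda E}{2(\lambda-1)} .
\]
The definition of $\tau$ gives $4E\lambda^{-\tau}\le\kappa\db/2$. Therefore $\nu\le5H/6$, and $\nu+1\le H$ as claimed.

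\emph{Step 4: counting.} Split the finite set $S_{m-1}$ into maximal segments in direction $\varepsilon_m$. By Step~3, there are at least $|S_{m-1}|/H$ of them, and each contributes exactly one new point to $S_m$. Hence $|S_m|\ge(1+1/H)|S_{m-1}|$. On the other hand, $S_{rT}\subseteq\N_{W+1}^{rT}\times\N_W^{r\tau}$. It follows that
\[
\frac{|S|}{W^{r(T+\tau)}}\le\Big(\frac{1+1/W}{1+1/H}\Big)^{rT}\le\Big(1-\frac{2}{3(H+1)}\Big)^{rT}\le\Big(1-\frac1{2H}\Big)^{rT},
\]
where we used $W\ge3H$ and $H\ge3$.
\end{proof}

\subsection{Lower bounds}

\begin{thm}\label{thm:lower}
Let Assumption~\ref{ass:unstable} hold, and let all $\de_i$ be positive. Suppose that a reset protocol in the sense of Definition~\ref{def:protocol} has accuracy $E\ge\db$ and worst-case rate at most $1/K$. Then
\begin{equation}\label{eq:lowerrandom}
K\le\frac{24\gamma\lambda}{(\lambda-1)\kappa}\cdot\frac{E}{r\db}+2\log_\lambda\frac{8E}{\kappa\db}+4 .
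\end{equation}
If the protocol is deterministic or time-triggered, then also
\begin{equation}\label{eq:lowerdet}
E\ge\frac{\kappa}{8}\,\lambda^{K-2}\,\db .
\end{equation}
\end{thm}

\begin{proof}
Draw the $o(k)$ independently and uniformly from $\N_W^r$, independently of $\omega$. The resulting signals satisfy Assumptions~\ref{ass:bounded} and~\ref{ass:random}. Divide time into windows of length $T+\tau$ with $T=\lceil2H/r\rceil$. Conditionally on $\omega$ and the earlier values of $o$, Lemma~\ref{lem:silent} shows that a window has no active step with probability at most $\exp(-1)<1/2$. The reset rate is thus at least $1/(2(T+\tau))$. Hence $K\le4H/r+2\tau+2$, and \eqref{eq:constants} gives \eqref{eq:lowerrandom}.

Now take $T=1$. By \eqref{eq:fraction}, after every past there is a continuation that makes one of the next $\tau+1$ steps active. Against a deterministic protocol, choose such a continuation in each window. For a time-triggered protocol, activity does not depend on the continuation, so almost surely every window contains an active step. In both cases $K\le\tau+1\le\log_\lambda(8E/(\kappa\db))+2$, which is \eqref{eq:lowerdet}.
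\end{proof}

Fix a plant with spectral radius $\lambda>1$, a stabilizing gain, the thresholds, and $\db$. Theorems~\ref{thm:known} and~\ref{thm:lower} together show that the best accuracy at worst-case rate $1/K$ is of exact order $K\db$ as $K\to\infty$. By \eqref{eq:lowerdet}, no sharper analysis of synchronous averaging could give this order, and neither could any other deterministic reset protocol.

\section{Distributed Event-based Control}
\label{sec:control}

Let $F$ be a feedback gain with row blocks $F_i$. When the agents agree, each of them can compute the inputs of all the others, so inputs need not be communicated. Following the information pattern of \citet{MuTr18}, we use
\begin{equation}\label{eq:control}
u_i(k)=F_i\hat x_i(k),\qquad\hat x_i(k|k-1)=(A+BF)\hat x_i(k-1),
\end{equation}
where the second equation replaces \eqref{eq:pred}. After the initial broadcast, agent $i$ performs these operations at each step:
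\begin{enumerate}
\item Predict by \eqref{eq:control}, and exchange measurements according to \eqref{eq:trigger}.
\item Carry out the update \eqref{eq:update}, with result $z_i(k)$.
\item Obtain the shift \eqref{eq:shift} and round by \eqref{eq:reset}.
\item If $k$ is a check time, perform \eqref{eq:check}.
\item Compute $u_i(k)$ from \eqref{eq:control}.
\end{enumerate}
No condition linking $L$ and $F$ is required.

\begin{thm}\label{thm:control}
Let Assumptions~\ref{ass:stable}--\ref{ass:random} hold. For the scheme above, all conclusions of Theorem~\ref{thm:main} hold with $\bar\delta=\|L\|\,\|\de\|$. If, in addition, $A+BF$ is stable and $v$, $w$ are bounded, then $x$ and all $\hat x_i$ are almost surely bounded, for all initial conditions.
\end{thm}

\begin{proof}
If the agents agree at step $k-1$, the prediction in \eqref{eq:control} equals \eqref{eq:pred} with $\hat u(k-1)=u(k-1)$. At such steps, Lemma~\ref{lem:agree} and \eqref{eq:error} hold, and the input term of $\zeta(k)$ is zero. The proof of Theorem~\ref{thm:main} uses them only at such steps, so it applies unchanged.

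The centralized error $\epsilon_{\mathrm c}=x-\xc$ obeys
\[
\epsilon_{\mathrm c}(k)=\Phi\epsilon_{\mathrm c}(k-1)+(I-LC)v(k-1)-Lw(k)
\]
and is therefore bounded. Hence $\epsilon_i=x-\hat x_i=\epsilon_{\mathrm c}+e_i$ is almost surely bounded. Once the agents agree permanently,
\[
x(k)=(A+BF)x(k-1)-BF\epsilon_1(k-1)+v(k-1).
\]
This is a stable system with bounded input. Thus $x$ and $\hat x_i=x-\epsilon_i$ are bounded.
\end{proof}

Theorem~\ref{thm:lower} uses freely chosen inputs, so it does not assert optimality for this closed loop.

\section{Illustrative Example}
\label{sec:example}

The following example can be evaluated in closed form.

\subsection{System description}

Let $A=\lambda I$ with $\lambda>1$, and let $B=I$. Agent~1 measures the whole state, $C_1=I$, and the other agents have no sensors. Take $L_1=I$ and $\de_i=\delta>0$. Then $\Phi=0$, $\Gamma=1$, and $\bar\delta=\delta$. All initial conditions are zero.

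\subsection{Error versus reset communication}

Consider averaging with period $K$. Let $u$, $v$, $w$ be zero, and let $d_2(k)=\db\one$ be the only disturbance. Until the first reset, agent~1 predicts its measurements exactly and remains silent. Therefore
\[
\|e_2(K-1)\|=\frac{\lambda^{K-1}-1}{\lambda-1}\,\db .
\]
With rounding, Theorem~\ref{thm:known} guarantees $\|e_i(k)\|\le\delta+2nK\db$ for all signals satisfying Assumption~\ref{ass:bounded}. Table~\ref{tab:example} compares the two mechanisms.

\begin{table}[ht]
\centering
\caption{The example with $\lambda=1.1$, $n=8$, $N=6$, and $K=200$. Measurement traffic is not included.}
\label{tab:example}
\begin{tabular}{lll}
\hline
Mechanism & Reset payload per 200 steps & Worst-case emulation error\\
\hline
Synchronous averaging & 48 real numbers & at least $1.7\cdot10^{9}\,\db$\\
Randomized rounding & at most 3 bits on average & at most $\delta+3200\,\db$\\
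\hline
\end{tabular}
\end{table}

The example also shows that the factor $n$ in \eqref{eq:bound} is needed in general. Assumption~\ref{ass:unstable} holds with $G=I$, $r=n$, and $\kappa=1$, and we have $\gamma=1+2\lambda$. Put $c_\lambda=(\lambda-1)/(48\gamma\lambda)$, and suppose that some protocol has accuracy $c_\lambda nK\db$ at worst-case rate at most $1/K$, where $K\ge1/c_\lambda$. Then \eqref{eq:lowerrandom} gives $K\le4\log_\lambda(8c_\lambda nK)+8$. This fails for $K\ge c'_\lambda\ln(2n)$, with $c'_\lambda$ depending only on $\lambda$. For all such $K$, the best accuracy lies between $c_\lambda nK\db$ and $\delta+2nK\db$.

\section{Concluding Remarks}
\label{sec:conclusion}

With shared randomness, the event-based emulation of a centralized observer does not require a recurring exchange of estimates under bounded disturbances. Rounding turns the differences between agents, which the plant may amplify, into a common perturbation, which the given observer attenuates. For plants with spectral radius above one, this lowers the worst-case error from exponential to linear in the mean time between reset messages. Linear growth is the best possible within Definition~\ref{def:protocol}.

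Several limitations remain. When $\db$ is unknown, boundedness holds almost surely rather than surely, and the transient depends on the check times. Reset messages must arrive reliably, and persistent loss of measurement packets is in general outside Assumption~\ref{ass:bounded}. The lower bounds use arbitrary inputs and sensor noise that reacts to past estimates, so narrower signal classes may admit better trade-offs. We have not determined the optimal exponent of $K$ for sub-Gaussian disturbances, nor the best trade-off when measurement and reset messages are counted together.

\end{document}
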